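# Hadamard Response by Doubling: Optimal Private Distribution Estimation from Randomized Response and Fair Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Sun, and Zhang proved that a $k$-ary distribution can be estimated under $\varepsilon$-local differential privacy with order optimal sample complexity for every $\varepsilon$, at most $\log k+2$ bits per user, and running time $\tilde O(n+k)$. Their scheme is symmetric and uses no shared randomness.

We give a short proof of this theorem by induction on the domain size. The base case is randomized response on about $e^\varepsilon$ symbols. The inductive step uses one fair coin to double the domain. It preserves privacy, adds one bit to the message, and doubles the bound on the squared error. The same step gives the fast decoder. The proof needs no facts about Hadamard matrices, no set intersections, and no coordinate-wise variances.

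## 1 Introduction

In locally private distribution estimation, each of $n$ users holds a sample from an unknown distribution on $k$ symbols. A server must estimate the distribution from randomized reports. A scheme is judged on four resources.

**1. Utility.** How many users are needed to reach a given accuracy?

**2. Privacy.** How strongly may a report depend on the sample behind it?

**3. Computation.** How long do encoding and decoding take?

**4. Communication.** How long is a report?

Acharya, Sun, and Zhang [1] showed that one scheme, Hadamard Response, is sample optimal at every privacy level, with nearly linear running time and logarithmic communication. Their proof, and the later proofs we know of, rest on Hadamard matrices or finite geometries.

We show that the theorem follows from randomized response and the identity

$$\mathbb E_r\big[(v_0+rv_1,\; r(v_0+rv_1))\big]=(v_0,v_1),$$

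where $r$ is a uniformly random sign.

### 1.1 Organization

Section 2 gives the model, the earlier proofs, and the theorem. Section 3 states the induction hypothesis, Section 4 proves the base case, and Section 5 proves the inductive step and concludes. The two appendices are not used in this proof. Appendix A recovers the bounds of [1] for the particular mechanisms defined there. Appendix B proves the known matching lower bound, which [1] quotes from [13].

## 2 Preliminaries

We write $[k]=\{0,\dots,k-1\}$, and $\Delta_k$ for the set of distributions on $[k]$. The standard basis vectors are $u_0,u_1,\dots$, and $\log$ has base 2. Throughout,

$$\lambda:=e^\varepsilon-1 .$$

**Local Differential Privacy (LDP).** A mechanism $Q$ reports $z$ on input $x$ with probability $Q(z|x)$. It is $\varepsilon$-LDP if $Q(z|x)\le e^\varepsilon Q(z|x')$ for all $x,x',z$.

**LDP distribution estimation.** The samples $X_1,\dots,X_n$ are drawn independently from $p\in\Delta_k$. All users apply the same $Q$, with their own independent coins, so the scheme is symmetric and has no shared randomness. The server computes $\hat p\in\Delta_k$ from the reports $Z_1,\dots,Z_n$. The sample complexity is the number of users needed for error below $\alpha$ with probability at least $0.9$, for every $p$. An arithmetic operation or a toss of a biased coin takes unit time.

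### 2.1 The privatization mechanisms

**Randomized Response (RR).** The report is an input symbol, and the true symbol is $e^\varepsilon$ times as likely as each other one [12, 9]. This is order optimal when $k=O(e^\varepsilon)$.

**Hadamard Response (HR).** Each input favors a set of reports, read from a row of a block matrix of Hadamard matrices [1].

**Recursive Hadamard Response (RHR).** The user encodes the input as a block index and a randomly chosen Hadamard coefficient within that block, and applies RR to the pair [5]. Shared randomness is avoided by also sending the position of the coefficient.

**Projective Geometry Response (PGR).** The favored sets are hyperplanes of a finite projective space [8]. Decoding takes time $O(n+ke^\varepsilon\log k)$ for suitable parameters. A hybrid version over a small field runs in nearly linear time.

### 2.2 Previous Results

For $\varepsilon=O(1)$, the analysis of HR is already short once the properties of Hadamard matrices are granted. Most of the work lies in covering every $\varepsilon$. Table 1 lists the ingredients of the proofs that do so with nearly linear decoding.

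| Proof | Structure | Error analysis | Fast decoding |
|---|---|---|---|
| HR [1] | Block Hadamard matrix | Three intersection cases, a correction for block masses, two sums of variances | Walsh–Hadamard transform |
| RHR [5] | Block decomposition of a Hadamard matrix | Estimate the Hadamard coefficients through sampling and RR, bound their error, invert | Walsh–Hadamard transform |
| Hybrid PGR [8] | Blocks of projective spaces | Solve for three debiasing coefficients, compute variances by cases | Dynamic program |
| This paper | One random sign per step | $\mathbb E r=0$ and $r^2=1$ | The same step |

Table 1: Ingredients of the proofs for general $\varepsilon$.

A related line of work obtains exactly optimal constants from block designs [10, 11]. We do not pursue optimal constants. Symmetric schemes without shared randomness need at least $\log k$ bits per user [2], so the communication in [1] is within two bits of the best possible.

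### 2.3 Motivation and Our Results

For $k\ge e^\varepsilon$, the target squared error is linear in $k$, the message length is $\log k+O(1)$, and the decoding cost per symbol is $O(\log k)$. Doubling $k$ should therefore double the first quantity and add a constant to the other two. We prove exactly this, and obtain the following.

**Theorem 1.** *For every $k\ge2$ and $\varepsilon>0$ there is a symmetric $\varepsilon$-LDP scheme without shared randomness such that, for all $n\geq 1$ and $p\in\Delta_k$,*

$$\mathbb E\|\hat p-p\|_2^2\le\frac Rn,\qquad \mathbb E\|\hat p-p\|_1\le\sqrt{\frac{kR}{n}},\qquad\text{where } R:=1+\frac{20\,k\,e^\varepsilon}{(e^\varepsilon-1)^2}.$$

*Each user sends $\lceil\log k\rceil+1<\log k+2$ bits and runs in time $O(\log k)$. The server runs in time $O(n+k\log k)$.*

This gives the main theorem of [1] (Theorem 1 there, quantified for all $\varepsilon$ in Theorem 7). In place of $R$, that paper has $36(k+\lambda b)e^\varepsilon/\lambda^2$, where $b\ge 2$ is a block size. This exceeds $36+36ke^\varepsilon/\lambda^2$, and hence exceeds $R$.

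Our contribution is the proof, and we do not claim a new mechanism. When unrolled, the induction produces the private-coin form of RHR, up to relabeling. That scheme, due to Chen, Kairouz, and Özgür [5], is the closest earlier work, and it already applies RR to signed basis vectors. Merging coordinates with random signs is the idea of CountSketch [4]. Randomly reducing the dimension before privatizing is used for mean estimation in [3]. Our decoding step is one butterfly of the fast Walsh–Hadamard transform. What we add is Lemma 4, which treats the smaller scheme as a black box and accounts for all four resources at once.

## 3 A family of $\varepsilon$-LDP schemes

We identify the symbol $x$ with the vector $u_x$. For the induction to work, we also allow negative inputs. Let

$$S_d:=\{\pm u_0,\dots,\pm u_{d-1}\}\subset\mathbb R^d .$$

**Definition 2.** *A $(d,V,T)$-scheme is an $\varepsilon$-LDP mechanism from $S_d$ to a set $\mathcal Z$ of $2d$ reports, together with a decoder $w:\mathcal Z\to\mathbb R^d$, such that:*

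**P1.** *On every input $v\in S_d$, the report $Z$ satisfies $\mathbb E\,w(Z)=v$.*

**P2.** *$\|w(z)\|_2^2\le V$ for every $z\in\mathcal Z$.*

**P3.** *Given any histogram $h:\mathcal Z\to\mathbb R$, the vector $\sum_z h(z)w(z)$ can be computed in $dT$ arithmetic operations.*

**Estimation.** Suppose $d\ge k$, and pad $p$ with zeros. The server computes $\bar w=\frac1n\sum_i w(Z_i)$ from the histogram of the reports. The terms are independent, and each has mean $p$ by **P1**. Hence **P2** gives

$$\mathbb E\|\bar w-p\|_2^2=\frac{\mathbb E\|w(Z_1)\|_2^2-\|p\|_2^2}{n}\le\frac Vn. \tag{1}$$

The output $\hat p$ is the Euclidean projection of the first $k$ coordinates of $\bar w$ onto $\Delta_k$. The projection takes time $O(k\log k)$ by sorting [7]. It does not increase the $\ell_2$ error, since $\Delta_k$ is convex and contains $p$.

## 4 Optimal scheme for small domains

The base case is RR on signed inputs.

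**Lemma 3.** *For every integer $B\ge1$ there is a $\big(B,\,(1+2B/\lambda)^2,\,2\big)$-scheme.*

*Proof.* Let $\mathcal Z=S_B$ and $\theta=\lambda/(\lambda+2B)$. With probability $\theta$ the user reports the input $v$, and otherwise reports a uniform element of $S_B$. The largest likelihood ratio is $1+2B\theta/(1-\theta)=1+\lambda=e^\varepsilon$.

A uniform element of $S_B$ has mean zero, so $\mathbb EZ=\theta v$. Thus $w(z):=z/\theta$ satisfies **P1**, and satisfies **P2** with $V=\theta^{-2}$. Coordinate $j$ of the sum in **P3** is $(h(u_j)-h(-u_j))/\theta$, which takes two operations. □

## 5 General privacy regimes

Given a scheme in dimension $d$, with mechanism $Q$ and decoder $w$, we build one in dimension $2d$.

---

**Doubling a scheme**

**Input:** $v=(v_0,v_1)\in S_{2d}$, where $v_0,v_1\in\mathbb R^d$.

1. Draw a uniform sign $r\in\{\pm1\}$.
2. Apply $Q$ to $v_0+rv_1$ to obtain $Z$, and report $(r,Z)$.

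**Decoder:** $w'(r,z):=\big(w(z),\ r\,w(z)\big)$.

---

**Lemma 4.** *Doubling a $(d,V,T)$-scheme gives a $(2d,\,2V,\,T+1)$-scheme.*

*Proof.* One of $v_0,v_1$ is zero and the other lies in $S_d$, so $v_0+rv_1\in S_d$. There are $4d$ reports. The report $(r,z)$ has probability $\frac12Q(z|v_0+rv_1)$, so the new mechanism is $\varepsilon$-LDP.

**P1.** Given $r$, the mean of $w'(r,Z)$ is $(v_0+rv_1,\ rv_0+v_1)$. Its average over $r$ is $(v_0,v_1)$.

**P2.** $\|w'(r,z)\|_2^2=2\|w(z)\|_2^2\le 2V$.

**P3.** Let $y_\pm=\sum_z h(\pm1,z)\,w(z)$. The required sum is $(y_++y_-,\ y_+-y_-)$, which takes $2dT+2d$ operations in all. □

### 5.1 Performance

**Proof of Theorem 1.** Let $K=2^{\lceil\log k\rceil}<2k$, and let $B$ be the largest power of two not exceeding $\min\{e^\varepsilon,K\}$. Start from Lemma 3 and double $\log(K/B)$ times. The result is a $(K,V,T)$-scheme with $T\le 2+\log K$ and

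$$V=\frac KB\Big(1+\frac{2B}{\lambda}\Big)^2=\frac KB+\frac{4K(\lambda+B)}{\lambda^2}.$$

Either $B=K$ or $B>e^\varepsilon/2$, so $K/B\le1+2K/e^\varepsilon\le1+2Ke^\varepsilon/\lambda^2$. Also $\lambda+B\le2e^\varepsilon$. Therefore $V\le 1+10Ke^\varepsilon/\lambda^2\le R$. Now (1) gives the $\ell_2$ bound, and the Cauchy–Schwarz inequality gives the $\ell_1$ bound.

There are $2K$ reports, so each takes $\lceil\log k\rceil+1$ bits. A user stores a signed basis vector as a sign and an index. Each doubling then adds constant time, and the base case takes time $O(\log k)$. The server forms the histogram in time $O(n+k)$ and decodes it in time $O(k\log k)$ by **P3**. □

**Corollary 5.** *For $\ell_1$ error $\alpha$ it suffices that $n\ge10kR/\alpha^2$, and for $\ell_2$ error $\alpha$ it suffices that $n\ge10R/\alpha^2$. Here*

$$R=\begin{cases}\Theta(k/\varepsilon^2),&\varepsilon\le1,\\ \Theta(k/e^\varepsilon),&1\le\varepsilon\le\ln k,\\ \Theta(1),&\varepsilon\ge\ln k.\end{cases}$$

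*Proof.* Apply Markov's inequality to $\|\hat p-p\|_2^2$, and use $\|\hat p-p\|_1^2\le k\|\hat p-p\|_2^2$. □

These are the optimal sample complexities listed in Table 1 of [1].

## A The original Hadamard Response

Theorems 2 and 7 of [1] are phrased for particular mechanisms. We check that (1) gives these statements too, with smaller constants. The argument is the usual orthogonality calculation for high privacy, applied blockwise.

Both mechanisms have the following form. The report set $[K]$ is split into $B$ blocks of size $b$. Each $x\in[k]$ has a vector $a_x\in\mathbb R^K$ that is $\pm1$ on one block, is zero elsewhere, and sums to zero. These vectors are pairwise orthogonal. The probability $Q(z|x)$ is proportional to $e^\varepsilon$ on $C_x=\{z:a_x(z)=1\}$, and to $1$ elsewhere.

**Lemma 6.** *The decoder $w(z)=(1+2B/\lambda)\,(a_y(z))_{y\in[k]}$ has mean $u_x$ on input $x$, and $\|w(z)\|_2^2\le\min\{k,b\}\,(1+2B/\lambda)^2$.*

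*Proof.* We have

$$Q(z|x)=\frac{2+\lambda|a_x(z)|+\lambda a_x(z)}{b(2B+\lambda)}.$$

The function $2+\lambda|a_x|$ is constant on each block, so it is orthogonal to every $a_y$. Hence $\sum_z a_y(z)Q(z|x)=\frac{\lambda}{2B+\lambda}\mathbb I\{x=y\}$. For the norm, at most $\min\{k,b\}$ of the orthogonal vectors $a_y$ are supported on the block containing $z$. □

**Theorem 2 of [1].** The hypotheses are $k\le K\le2k$, $|C_x|=K/2$, and $|C_x\triangle C_y|=K/2$ for $x\ne y$. Take $B=1$ and $a_x=2\cdot\mathbf 1_{C_x}-1$. The hypotheses say that these vectors sum to zero and are orthogonal. Then (1) gives

$$\mathbb E\|\hat p-p\|_2^2\le \frac{k(e^\varepsilon+1)^2}{n\lambda^2},$$

a quarter of the bound in [1], with $\log K\le\log k+1$ bits.

**Theorem 7 of [1].** Here $B$ is the largest power of two strictly below $\min\{e^\varepsilon,2k\}$, and $b=2^{\lceil\log(k/B+1)\rceil}$. On each block, the $a_x$ are distinct nonconstant rows of the $b\times b$ Sylvester–Hadamard matrix. If $B\ge k$ then $b=2$, and otherwise $Bb<2k+2B$. In both cases $K=Bb\le4k$. Then (1) gives

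$$\mathbb E\|\hat p-p\|_2^2\le\frac{(2K+\lambda b)(2B+\lambda)}{n\lambda^2}\le\frac{24\,(k+\lambda b)\,e^\varepsilon}{n\lambda^2},$$

where [1] has the constant 36.

The $\ell_1$ bounds follow by Cauchy–Schwarz. With Sylvester matrices the running time is $\tilde O(n+k)$, for the same reasons as in [1]. A user samples from a mixture of the uniform distributions on $[K]$ and on $C_x$, which is a binary hyperplane within a block. The server applies the fast Walsh–Hadamard transform to each block of the histogram.

## B Proof of sample optimality

The lower bound is due to Duchi, Jordan, and Wainwright [6] for small $\varepsilon$ and to Ye and Barg [13] for larger $\varepsilon$. Once $e^\varepsilon\ge k$, it is the classical non-private bound. We include a version of the standard hypercube argument, stated for success probability $0.9$.

**Theorem 7.** *There is an absolute constant $c>0$ such that, in the model of Section 2, every $\varepsilon$-LDP scheme needs $n\ge ckR/\alpha^2$ for $\ell_1$ error $\alpha\le1/10$, and $n\ge cR/\alpha^2$ for $\ell_2$ error $\alpha\le1/(10\sqrt k)$.*

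Some restriction on $\alpha$ is necessary for $\ell_2$, since projection onto the simplex gives a better rate when $\alpha$ is large [2, Theorem 1].

*Proof.* The second claim follows from the first, since $\|\cdot\|_1\le\sqrt k\,\|\cdot\|_2$.

Let $m=\lfloor k/2\rfloor$ and $\delta=10\alpha$. Draw $\sigma$ uniformly from $\{\pm1\}^m$, and for $j\in[m]$ put

$$p(2j)=\frac{1+\delta\sigma_j}{2m},\qquad p(2j+1)=\frac{1-\delta\sigma_j}{2m}.$$

Guess $\sigma_j$ to be the sign of $\hat p(2j)-\hat p(2j+1)$, breaking ties arbitrarily. Each wrong guess contributes at least $\delta/m$ to $\|\hat p-p\|_1$. So when the error is below $\alpha$, fewer than $m/10$ guesses are wrong. The expected fraction of wrong guesses is therefore at most $0.2$. Let $H$ be the binary entropy in nats. Independence of the $\sigma_j$, Fano's inequality, and concavity of $H$ give

$$I(\sigma;Z_1,\dots,Z_n)\ge m\,(\ln2-H(0.2))\ge m/6. \tag{2}$$

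Let $q=\frac1{2m}\sum_{x<2m}Q(\cdot|x)$ and $g_j=Q(\cdot|2j)-Q(\cdot|2j+1)$. For a general report space, read these as densities and the sums over $z$ as integrals. Given $\sigma$, the reports are independent with law $q+\frac\delta{2m}\sum_j\sigma_jg_j$. Bounding KL divergence by $\chi^2$ divergence and averaging over $\sigma$ gives

$$I(\sigma;Z_1,\dots,Z_n)\le n\,I(\sigma;Z_1)\le\frac{n\delta^2}{4m^2}\sum_j\sum_z\frac{g_j(z)^2}{q(z)}. \tag{3}$$

Privacy gives $|g_j(z)|\le\lambda\min_xQ(z|x)\le\lambda q(z)$. Also $|g_j(z)|\le2m\,q(z)$ and $\sum_z|g_j(z)|\le2$. Each inner sum in (3) is thus at most $\min\{\lambda^2,2\lambda,4m\}$. Together with (2), this yields

$$n\ge\frac{2}{3\delta^2}\max\Big\{\frac{m^2}{\lambda^2},\ \frac{m^2}{2\lambda},\ \frac m4\Big\}.$$

The claim follows, since $m\ge k/3$ and $kR=k+20k^2/\lambda+20k^2/\lambda^2$. □
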